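# The Value of Erased Samples in Timely Multi-Process Estimation: Sample-Dependent Policies With and Without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared sensor samples $K$ independent Ornstein-Uhlenbeck processes under a total sampling frequency constraint. The samples pass through a queue and a channel with erasure probability $\epsilon$, and the receiver extrapolates the latest delivered sample of each process. The sensor cannot observe the processes between samples. We ask whether signal-independent sampling then minimizes the long-term average sum mean square error (MSE). It does if $\epsilon=0$. For every $\epsilon\in(0,1)$, with or without erasure feedback, it does not when service is instantaneous or sufficiently fast, because an erased sample still tells the sensor about the receiver's error.

With feedback and instantaneous service we solve the problem exactly: the sensor resends immediately if and only if the error revealed by the erased sample reaches a threshold. For Wiener processes and instantaneous service, the minimum sum MSE with feedback falls by a factor $G(\epsilon)$ between $1+0.397\epsilon$ and $1+2\epsilon$, and $G(\epsilon)=3-(11+o(1))(1-\epsilon)\ln\frac1{1-\epsilon}$ as $\epsilon\to1$. Erasures thus recover the full factor 3 of event-triggered sampling without any continuous observation. Without feedback, the corresponding factor is $1+2\epsilon^2+O(\epsilon^3)$ and is always below 2.

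## 1 Introduction

We study the remote tracking of several random processes by a sensor that learns the value of a process only by sampling it.

Work on sampling for remote estimation has two main branches. In the first, sampling times ignore the signal, and the MSE is a function of the age of information (AoI) [2, 3]. Over an erasure channel with feedback, the best such policy for one source waits only after a delivery and resends immediately after an erasure [4]. Without feedback and without service delay, evenly spaced updates are best [5].

In the second branch the sensor watches the process continuously. For a Wiener process, sampling at threshold crossings gives one third of the MSE of periodic sampling at the same rate [6]. Threshold policies remain optimal with random delay [2], for Ornstein-Uhlenbeck (OU) processes [3], and with erasures and feedback [7, 8]. Level-triggered sampling under packet loss is analyzed in [9], and innovation-based sampling over an error-free link in [10].

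Our starting point is the work of Banawan, Arafa and Seddik [1], where $K$ OU processes share a sensor, a queue and an erasure channel. The processes there cannot be observed before they are sampled, and the policies are signal-independent. These two restrictions look interchangeable, since a sensor that cannot see the signal seems to have nothing to react to. We ask whether they are.

They differ because the sensor sees the samples it takes, including those that get erased. An erased sample close to the receiver's estimate is almost as good as a delivered one, and need not be resent. We call a policy *sample-dependent* if it may use the values of earlier samples.

Choosing the next observation time from earlier observations is a known idea in self-triggered estimation over lossless links [11] and in control and testing with costly observations [12, 13]. Our Bellman equation is of the latter type. To our knowledge, the value of erased samples to such a sensor has not been determined before.

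For the estimator used in [1], we show the following.

1. Signal-independent sampling is optimal when $\epsilon=0$ (Lemma 2). For $\epsilon\in(0,1)$ it is strictly suboptimal, with or without feedback, if service is instantaneous or fast enough (Theorems 1, 2 and 5). At every service rate, the maximum-age-first (MAF) threshold policy of [1] can be strictly improved when $\epsilon>0$ (Theorem 5).
2. With feedback and instantaneous service, we characterize the minimum sum MSE and the optimal waiting rule for arbitrary OU parameters (Theorem 1).
3. For Wiener processes and instantaneous service, the gain with feedback is of first order in $\epsilon$ and tends to 3 as $\epsilon\to1$. We find the exact leading correction at both ends (Theorem 3). Without feedback, the gain is of second order and stays below 2 (Theorem 4).

## 2 System Model

The $K$ independent processes evolve as
$$dX_t^{[k]}=-\theta_kX_t^{[k]}dt+\sigma_k\,dW_t^{[k]},\qquad \theta_k\ge0,\ \sigma_k>0,$$
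from known initial values. The case $\theta_k=0$ is the Wiener process, for which we read $\sigma_k^2/2\theta_k$ as $\infty$. The variance accumulated in time $s$ is
$$v_k(s)=\sigma_k^2\int_0^se^{-2\theta_ka}\,da .$$

Samples enter a shared first-come first-served queue with i.i.d. $\exp(\mu)$ service times. We write $\mu=\infty$ for instantaneous service, in which case several samples may be taken in succession at one instant. Each served sample is erased independently with probability $\epsilon\in[0,1)$. The sensor sees service completions. With *erasure feedback*, it also learns each outcome at completion.

A **sample-dependent** (SD) policy chooses the time and process of the next sample causally from these observations, private randomness, and the values of earlier samples. A **signal-independent** (SI) policy does not use the values. If $n(H)$ counts all samples taken by time $H$, both must satisfy
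$$\limsup_{H\to\infty}\mathbb E[n(H)]/H\le f_{\max}.$$

As in [1, 2, 3, 7], the estimator is fixed to be
$$\hat X_t^{[k]}=X_S^{[k]}e^{-\theta_k(t-S)},$$
where $S$ is the time stamp of the latest delivered sample of process $k$, initially $0$. The objective is
$$\limsup_{H\to\infty}\frac1H\sum_{k=1}^K\int_0^H\mathbb E\big(X_t^{[k]}-\hat X_t^{[k]}\big)^2dt .$$
Its infima over the two classes are $\mathsf{mse}_{\rm SD}(\mu)\le\mathsf{mse}_{\rm SI}(\mu)$. Whether feedback is available is stated in each result. Throughout, $Z$ is standard normal and $z_+=\max(z,0)$.

## 3 Problem Re-Formulation

### 3.1 Separating the Processes and the Queue

Fix a process and drop its index. Its $n$th sample is taken at $S_n$ and leaves the queue at $D_n$, with $S_0=0$. Let $T_n=S_{n+1}-S_n$. Let $e_t$ be the error that the same samples would give if unerased samples were delivered instantly. Let $x_n^-$ and $x_n$ be this error just before and just after the $n$th sample. Thus $x_n=x_n^-$ if the sample is erased, and $x_n=0$ otherwise.

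Call the following the *side variables*: the private randomness, all service times, and the paths and erasure indicators of the other processes. Let $\mathcal G_n$ be generated by the side variables, the first $n$ samples of this process and, with feedback, their erasure indicators. Non-observability means that $S_{n+1}$ and $D_{n+1}$ are $\mathcal G_n$-measurable. The noise driving the process after $S_n$ is independent of $\mathcal G_n$ and of the erasures.

**Lemma 1.** *For every policy,*
$$\mathbb E(X_t-\hat X_t)^2=\mathbb Ee_t^2+\mathbb E\sum_{n\ge1}\mathbf 1\{S_n\le t<D_n,\ n\text{ not erased}\}\,(x_n^-)^2e^{-2\theta(t-S_n)}.\tag{1}$$
*Consequently, $\mathsf{mse}(\mu)\ge\mathsf{mse}(\infty)$ in either class.*

**Proof.** Let $e_t^{(n)}$ be the error when only the first $n$ samples are used. Samples depart in order, so
$$(X_t-\hat X_t)^2-e_t^2=\sum_n\mathbf 1\{S_n\le t<D_n\}\big[(e_t^{(n-1)})^2-(e_t^{(n)})^2\big].$$
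The bracket vanishes for an erased sample. Otherwise $e_t^{(n-1)}=x_n^-e^{-\theta(t-S_n)}+e_t^{(n)}$. The last term has zero mean given $\mathcal G_n$ and the erasures, so the cross term drops out. The partial sums are bounded by $4\sup_{s\le t}X_s^2$, which justifies taking expectations term by term.

For the last claim, a sensor with $\mu=\infty$ can simulate the queue and obtain MSE $\mathbb Ee_t^2$. ∎

**Lemma 2.** *If $\epsilon=0$, then $\mathsf{mse}_{\rm SD}(\mu)=\mathsf{mse}_{\rm SI}(\mu)$ for every $\mu$.*

**Proof.** Here $x_n=0$. Given $\mathcal G_n$, the mean of $e_t^2$ on $[S_n,S_{n+1})$ is $v(t-S_n)$, and the mean of $(x_{n+1}^-)^2$ is $v(T_n)$. By (1), the MSE depends only on the law of the sampling and departure times. Feeding the policy privately simulated copies of the processes preserves this law and makes the policy SI. ∎

### 3.2 The Signal-Independent Benchmark

The next lemma is essentially known [4, 5, 14]. We prove it for our formulation. Let $m_k(\rho)$ be the MSE of process $k$, at $\mu=\infty$, under the following policy of rate $\rho$:

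- With feedback, every $1/((1-\epsilon)\rho)$ time units, resample until one sample is delivered.
- Without feedback, sample every $1/\rho$ time units.

Set $m_k(0)=\sigma_k^2/2\theta_k$.

**Lemma 3.** *In both settings, $\mathsf{mse}_{\rm SI}(\infty)=\min\{\sum_km_k(\rho_k):\rho_k\ge0,\ \sum_k\rho_k=f_{\max}\}$.*

**Proof.** For an SI policy, $\mathbb Ee_t^2=\int_0^\infty v'(s)\,\mathbb P(\mathrm{AoI}(t)>s)\,ds$. Take horizons along which the sampling rate of each process $k$ converges to some $\rho_k$. The number $N$ of its samples in $[t-s,t]$ then has time-averaged mean at most $s\rho_k$ in the limit.

With feedback, the probability of no delivery in this window is at least $(1-(1-\epsilon)\mathbb EN)_+$. Without feedback it equals $\mathbb E\epsilon^N\ge\psi(\mathbb EN)$, where $\psi$ interpolates $j\mapsto\epsilon^j$ linearly between integers. Both bounds are convex and nonincreasing in $\mathbb EN$. Their values at $s\rho_k$ are attained, on time average and for every $s$, by the two policies above. Jensen's inequality and Fatou's lemma finish the proof. The minimum is attained because each $m_k$ is continuous and nonincreasing. ∎

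For Wiener processes, the Cauchy–Schwarz inequality gives
$$\mathsf{mse}_{\rm SI}(\infty)=\frac{(\sum_k\sigma_k)^2}{2(1-\epsilon)f_{\max}}\times\begin{cases}1&\text{with feedback},\\1+\epsilon&\text{without feedback}.\end{cases}\tag{2}$$

## 4 Optimal Waiting Rule and Minimum Sum MSE with Erasure Feedback

Let $\mu=\infty$. After each sample the sensor knows the error $x_n$ exactly. A *waiting rule* is a bounded function $w\ge0$, used as $T_n=w(x_n)$. A *cycle* runs from one delivery to the next.

For process $k$ and $0<\beta<\sigma^2/2\theta$, define
$$r(x,T)=\int_0^T\big(\beta-x^2e^{-2\theta s}-v(s)\big)ds,\qquad P_Tg(x)=\mathbb E\,g\big(xe^{-\theta T}+\sqrt{v(T)}\,Z\big),$$
and consider the equation
$$u(x)=\mathcal Tu(x):=\max_{T\ge0}\big\{r(x,T)+\epsilon P_Tu(x)\big\}.\tag{3}$$

**Theorem 1.** *Assume feedback and $\mu=\infty$.*

**(a)** *Equation (3) has a unique bounded continuous solution. Its smallest maximizer $w_{k,\beta}$ is a waiting rule of threshold type: for some $b\in(0,\infty)$,*
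$$w_{k,\beta}(x)=0\iff|x|\ge b .$$

**(b)** *Put $U_k(\beta)=u(0)$ and $\beta_k(c)=\sup\{\beta<\sigma_k^2/2\theta_k:(1-\epsilon)U_k(\beta)\le c\}$. Then*
$$\mathsf{mse}_{\rm SD}(\infty)=\sup_{c>0}\Big\{\sum_{k=1}^K\beta_k(c)-cf_{\max}\Big\}.\tag{4}$$
*Let $\pi_c$ apply $w_{k,\beta_k(c)}$ to each process $k$, leaving it unsampled if $\beta_k(c)=\sigma_k^2/2\theta_k$. The policy $\pi_c$ is optimal whenever its rate equals $f_{\max}$. In general, (4) is approached by randomizing among these policies.*

**(c)** *If $\epsilon>0$, then $\mathsf{mse}_{\rm SD}(\infty)<\mathsf{mse}_{\rm SI}(\infty)$.*

**Proof.** **(a)** We have $r(x,0)=0$ and $r(x,T)\le r(0,T)\to-\infty$ as $T\to\infty$. Hence the maximum in (3) can be restricted to a bounded interval, and $\mathcal T$ is a monotone $\epsilon$-contraction on bounded continuous functions.

Gaussian smoothing preserves symmetric unimodality. So $\mathcal T$ preserves the class of nonnegative even functions that are nonincreasing in $|x|$, and $u=\lim_j\mathcal T^j0$ belongs to this class. Also $u(0)>0$.

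The choice $T=0$ gives $\epsilon u(x)$, so it is a maximizer exactly when $u(x)=0$. It remains to show that $u$ vanishes for large $|x|$. Put
$$F(x)=\int_0^x(z^2-\beta)e^{-\theta z^2/\sigma^2}dz .$$
Since $\beta<\sigma^2/2\theta$, this function has a root $\bar b>\sqrt\beta$ and is negative on $(0,\bar b)$. Let $\bar u$ be even, zero for $|x|\ge\bar b$, and satisfy $\bar u'=2\sigma^{-2}e^{\theta x^2/\sigma^2}F$ on $[0,\bar b]$. This is the value function for a continuously observing sensor, cf. [3]. It is nonnegative and $C^1$, and
$$\tfrac12\sigma^2\bar u''-\theta x\bar u'\le x^2-\beta\quad\text{a.e.}$$
Dynkin's formula gives $r+P_T\bar u\le\bar u$. Hence $\mathcal T\bar u\le\bar u$ and $u\le\bar u$.

**(b)** By the contraction property, $U_k$ is continuous and nondecreasing, with $U_k(0+)=0$.

*Converse.* Take any policy and any $\beta$ with $(1-\epsilon)U_k(\beta)\le c$. Since $T_n$ is $\mathcal G_n$-measurable,
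$$\beta H-\int_0^H\mathbb Ee_t^2\,dt=\mathbb E\sum_{n\ge0}\mathbf 1\{S_n\le H\}\,r\big(x_n,\min(T_n,H-S_n)\big).$$
If $S_{n+1}\le H$, then (3) gives
$$r(x_n,T_n)\le u(x_n)-\epsilon P_{T_n}u(x_n)=u(x_n)-\mathbb E[u(x_{n+1})\mid\mathcal G_n]+(1-\epsilon)u(0).\tag{5}$$
In the last interval we use $r\le u(x_n)$. The sum telescopes and is at most $u(0)+c\,\mathbb En_k(H)$, where $n_k$ counts the samples of process $k$. Summing over $k$ proves "$\ge$" in (4).

*Achievability.* Under $w_{k,\beta}$ the cycles are i.i.d., with $1/(1-\epsilon)$ samples on average. Iterating (3) shows that the mean total of $r$ over a cycle is $U_k(\beta)$. For a sampled process, $(1-\epsilon)U_k(\beta_k(c))=c$. The renewal-reward theorem therefore gives
$$\mathrm{MSE}(\pi_c)+c\cdot\mathrm{rate}(\pi_c)=\sum_k\beta_k(c),\tag{6}$$
where an unsampled process contributes $\sigma_k^2/2\theta_k$ to both sides.

Let $E(f)$ be the infimum of the MSE over finite mixtures of the $\pi_c$ with rate at most $f$. It is convex and nonincreasing. It is finite for $f>0$, because $\beta_k(c)=O(\sqrt c)$ and (6) force the rate to zero as $c\to\infty$.

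Take a supporting line of $E$ at $f_{\max}$, with slope $-c$. If $c>0$, then (6) gives $E(f_{\max})\le\sum_k\beta_k(c)-cf_{\max}$. If $c=0$, then $E(f_{\max})\le\sum_k\beta_k(c')$ for every $c'>0$, and the same bound follows in the limit $c'\to0$.

**(c)** In Lemma 3, choose a process with $\rho_k>0$. Its cycles have length $\Gamma_0=1/((1-\epsilon)\rho_k)$. Set $\beta=v(\Gamma_0)$, so that $\Gamma_0$ maximizes $r(0,\cdot)$. Then
$$U_k(\beta)\ge r(0,\Gamma_0)+\epsilon P_{\Gamma_0}u(0)>r(0,\Gamma_0).$$
Let $\Gamma_1$ be the mean cycle length under $w_{k,\beta}$. In each cycle use this rule with a small probability $\alpha$. Otherwise use an SI cycle of length $(\Gamma_0-\alpha\Gamma_1)/(1-\alpha)$.

The mean cycle length and the sampling rate are unchanged. The mean total of $r$ increases by $\alpha(U_k(\beta)-r(0,\Gamma_0))-O(\alpha^2)>0$. The MSE equals $\beta$ minus this total divided by $\Gamma_0$, so it strictly decreases. ∎

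**Remark 1.** The optimal rule waits after some erasures, in contrast to the SI optimum of [4] and the MAF policy of [1]. It depends only on $|x|$, so the error is symmetric given everything the receiver sees. The estimator is therefore the true conditional mean under $\pi_c$.

**Remark 2.** Allowing the sensor to discard a sample, while still counting it against $f_{\max}$, does not change (4). Since $u\le u(0)$, the bound (5) also holds for a discarded sample, with the equality replaced by "$\le$".

## 5 Innovation-Driven Waiting without Erasure Feedback

Without feedback the sensor does not know $x_n$. It does know the normalized innovations
$$Z_n=\frac{X_{S_n}-e^{-\theta T_{n-1}}X_{S_{n-1}}}{\sqrt{v(T_{n-1})}},$$
which are i.i.d. standard normal. A large $|Z_n|$ means that an erasure of sample $n$ would be costly.

**Theorem 2.** *Assume no feedback, $\mu=\infty$ and $\epsilon>0$. Let $T_n=w(Z_n)$, where $w$ is even and bounded away from $0$ and $\infty$. Put $T=w(Z)$, $A=v(T)/\sigma^2$, $a=\mathbb EA$ and $a'=\mathbb E[Z^2A]$. The MSE of the process is*
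$$\frac1{\mathbb ET}\left(\mathbb E\int_0^Tv(s)\,ds+\epsilon\sigma^2a\,\frac{(1-\epsilon)a'+\epsilon a}{1-\epsilon+2\epsilon\theta a}\right).\tag{7}$$
*Consequently, $\mathsf{mse}_{\rm SD}(\infty)<\mathsf{mse}_{\rm SI}(\infty)$.*

**Proof.** We have $x_n^-=e^{-\theta T_{n-1}}x_{n-1}+\sqrt{v(T_{n-1})}\,Z_n$. After the first delivery, $(x_n,T_n)$ coincides with a stationary ergodic sequence having all moments. In stationarity, put
$$B=\mathbb E[x_n^2v(T_n)]/\sigma^2,\qquad B'=\mathbb E[x_n^2e^{-2\theta T_n}].$$
Cross terms vanish because $w$ is even. Using $e^{-2\theta T}=1-2\theta A$, we get
$$B=\epsilon\,(aB'+\sigma^2aa'),\qquad B'=\epsilon\big((1-2\theta a)B'+\sigma^2a(1-2\theta a')\big).$$
Solving for $B$ gives the second term in the parentheses of (7). The mean integrated squared error between samples is $B+\mathbb E\int_0^Tv$, which proves (7).

Now choose a process with $\rho_k>0$ in Lemma 3. Take $w=1/\rho_k+\alpha\zeta$, where $\zeta$ is even and bounded, $\mathbb E\zeta(Z)=0$ and $\mathbb E[Z^2\zeta(Z)]<0$. The rate is unchanged. Both $a$ and $\mathbb E\int_0^Tv$ change by $O(\alpha^2)$, while $a'$ changes by
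$$\alpha e^{-2\theta/\rho_k}\,\mathbb E[Z^2\zeta(Z)]+O(\alpha^2).$$
So (7) strictly decreases for small $\alpha>0$. ∎

## 6 Behavior of the Gain

### 6.1 Effect of the Erasure Probability

In this subsection $\mu=\infty$ and all $\theta_k=0$. The *gain* is $\mathsf{mse}_{\rm SI}(\infty)/\mathsf{mse}_{\rm SD}(\infty)$.

**Theorem 3.** *With feedback, the gain is a function $G(\epsilon)$ of $\epsilon$ alone. With $\gamma=\mathbb E(1-Z^2)_+^2=0.3974\ldots$,*
$$1+\gamma\epsilon\le G(\epsilon)\le1+2\epsilon\qquad(0\le\epsilon<1),\tag{8}$$
$$G(\epsilon)=1+\gamma\epsilon+O(\epsilon^2)\qquad(\epsilon\to0),\tag{9}$$
$$G(\epsilon)=3-(11+o(1))\,(1-\epsilon)\ln\frac1{1-\epsilon}\qquad(\epsilon\to1).\tag{10}$$
*The expansion (10) is achieved by rescalings of the rule*
$$w(x)=\frac{(1-|x|)_+^2}{2\ln\frac1{1-\epsilon}}.\tag{11}$$

**Proof.** By Brownian scaling, $U_k(\beta)=G\beta^2/2\sigma_k^2$, where $G$ depends only on $\epsilon$. Then (4) equals $(\sum_k\sigma_k)^2/(2(1-\epsilon)Gf_{\max})$. By (2), $G$ is the gain. From now on $\sigma=1$, so $r=(\beta-x^2)T-T^2/2$.

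*Proof of (8) and (9).* Let $u_1=\mathcal T0=(\beta-x^2)_+^2/2$. Choosing $T=\beta$ gives
$$u(0)\ge\mathcal Tu_1(0)\ge\tfrac12\beta^2(1+\gamma\epsilon).$$
Moreover, $u=u_1+O(\epsilon)$ uniformly, and $T\mapsto P_Tu_1(0)$ is $\beta$-Lipschitz. Since $r(0,T)=\beta^2/2-(T-\beta)^2/2$, optimizing over $T$ adds only $O(\epsilon^2)$. This proves (9).

For the upper bound, let $\tau=(1+2\epsilon)\beta$ and $g(x)=(\tau-x^2)^2/(2+4\epsilon)$. Using $P_Tx^4=3(x^2+T)^2-2x^4$, we find
$$r(x,T)+\epsilon P_Tg(x)=g(x)-\frac{1-\epsilon}{2+4\epsilon}\,(x^2+T-\tau)^2 .$$
As $g\ge0$, induction gives $\mathcal T^j0\le g$ for all $j$. Hence $u(0)\le g(0)=(1+2\epsilon)\beta^2/2$.

*Re-formulation for (10).* Put $\eta=1-\epsilon$, $L=\ln(1/\eta)$, $\beta=1/3$ and $\Phi(x)=(1-x^2)^2$. Then $6r=\Phi-P_T\Phi$.

For a rule $w$, let $y_0=0$ and $y_{n+1}=y_n+\sqrt{w(y_n)}\,Z_{n+1}$. Let $M$ be independent and geometric on $\{1,2,\dots\}$ with parameter $\eta$. Write $\langle h\rangle=\sum_{n\ge0}\epsilon^n\mathbb Eh(y_n)$. For $h$ of polynomial growth, telescoping gives
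$$\mathbb Eh(y_M)-h(0)=\langle P_wh-h\rangle,\tag{12}$$
where $P_wh(x)=P_{w(x)}h(x)$. Therefore
$$G=3\big(1-\min_wJ(w)\big),\qquad J(w)=\mathbb E\Phi(y_M).$$
We must show that $\min_wJ=(11/3+o(1))\eta L$.

Define
$$d(x)=(1-|x|)_+,\qquad\varphi(x)=(1+\min(|x|,1))^2,\qquad I(x)=\int_0^{w(x)}P_s\varphi(x)\,ds.$$
Then $\varphi d^2=\Phi\,\mathbf 1\{|x|<1\}$. Since $1\le\varphi\le4$ and $\varphi$ is 4-Lipschitz,
$$w\le I\le4w,\qquad|I-w\varphi|\le4w^{3/2}.\tag{13}$$
Let $h$ be even, with $h''=-2\varphi$ and $h(1)=0$. Then $h-P_wh=I$ and $|h|\le C(\sqrt\Phi+\Phi)$. Also
$$h(0)=2\int_0^1(1-x)(1+x)^2dx=\tfrac{11}6 .$$
By (12), every rule satisfies
$$\langle I\rangle=\tfrac{11}6+O(\sqrt J+J).\tag{14}$$

*Upper bound on $J$.* Take $w=d^2/2L$, which is (11). By (13), the contribution of $\{|y_M|<1\}$ to $J$ is at most
$$\frac\eta\epsilon\langle\varphi d^2\rangle=\frac{2\eta L}\epsilon\langle w\varphi\rangle\le(2+o(1))\,\eta L\,\langle I\rangle .$$
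For the rest, put $\Phi_o=\Phi\,\mathbf 1\{|x|\ge1\}$. A step from $|x|<1$ overshoots the boundary by at most $\sqrt w\,(|Z|-\sqrt{2L})_+$. Since $\mathbb E(|Z|-z)_+^p\le C_pe^{-z^2/2}$, we get $P_w\Phi_o\le C\eta w$ for such $x$. For $|x|\ge1$ the chain does not move. So (12) and (13) give $\mathbb E\Phi_o(y_M)\le C\eta\langle I\rangle$.

Adding the two parts, $J\le(2+o(1))\eta L\langle I\rangle$. Together with (14), this forces $J\to0$, and then $J\le(11/3+o(1))\eta L$.

*Lower bound on $J$.* Let $w$ be optimal, so $J=O(\eta L)$. Fix $\delta>0$. Call $x$ *short* if $w(x)\le(1+\delta)^2d(x)^2/2L$, and *long* otherwise.

At short points, (13) gives $I\le(1+o(1))(1+\delta)^2\Phi/2L$. Also $\langle\Phi\rangle=1+\epsilon J/\eta$.

For long points, use the convex function $\Psi(x)=(|x|-1)_+^2\le\Phi(x)$. At every $x$,
$$P_w\Psi-\Psi=\int_0^{w}\mathbb P(|x+\sqrt sZ|>1)\,ds\ge0 .$$
If $x$ is long and $s\ge w/(1+\delta)$, the integrand is at least
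$$q=\mathbb P\Big(Z>\sqrt{2L/(1+\delta)}\Big)=\eta^{1/(1+\delta)+o(1)} .$$
Hence $I\le4w\le\frac{4(1+\delta)}{\delta q}(P_w\Psi-\Psi)$ at long points. By (12), they contribute at most $4(1+\delta)J/(\delta q)=o(1)$ to $\langle I\rangle$. Now (14) yields
$$\tfrac{11}6-o(1)\le(1+o(1))(1+\delta)^2\,\frac{1+J/\eta}{2L}.$$
Letting $\delta\to0$ gives $J\ge(11/3-o(1))\eta L$, which proves (10).

Finally, a cycle has mean length $\mathbb Ey_M^2$ and mean integrated squared error $\mathbb Ey_M^4/6$. Rescaled to the optimal rates, a rule therefore has gain $3(\mathbb Ey_M^2)^2/\mathbb Ey_M^4\ge3(1-J)$. This proves the claim about (11). ∎

**Remark 3.** The *delivered* rate is $(1-\epsilon)f_{\max}$. At equal delivered rates, an erasure channel with feedback therefore beats a perfect channel by the factor $G(\epsilon)$. As $\epsilon\to1$, this reaches the factor 3 that event-triggered sampling [6] obtains by continuous observation.

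**Theorem 4.** *Without feedback, the gain $G_0$ satisfies $1<G_0<2$ for all $\epsilon\in(0,1)$, and $G_0=1+2\epsilon^2+O(\epsilon^3)$ as $\epsilon\to0$. More precisely,*
$$G_0\le\frac{1-\epsilon^2}{1-3\epsilon^2}\quad(\epsilon<1/\sqrt3),\qquad G_0\le\frac{3(1+\epsilon)^2}{2(1+\epsilon+\epsilon^2)}\quad(\epsilon\ge2-\sqrt3).\tag{15}$$

**Proof.** Theorem 2 gives $G_0>1$. For $\theta=0$, $\sigma=1$ and $\mathbb ET=1$, expression (7) becomes
$$\tfrac12\mathbb ET^2+\epsilon\,\mathbb E[Z^2T]+\frac{\epsilon^2}{1-\epsilon}.$$
Take $T=1-\epsilon(\xi-\mathbb E\xi)$ with $\xi=\min(Z^2,1/2\epsilon)$. The MSE is then $\frac{1+\epsilon}{2(1-\epsilon)}-\epsilon^2+O(\epsilon^3)$. Rescaling this rule for each process gives $G_0\ge1+2\epsilon^2-O(\epsilon^3)$. The remaining claims follow from (15).

To prove (15), it suffices to find $\kappa$ such that, for a process with $\sigma=1$, every policy and every $\beta>0$ satisfy
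$$\beta H-\int_0^H\mathbb Ee_t^2\,dt\le\text{const}+\kappa\beta^2\,\mathbb En_k(H).\tag{16}$$
Indeed, optimizing $\beta$ then gives an MSE of at least $\sigma_k^2/4\kappa\rho_k$ along horizons with limiting rate $\rho_k$. By Cauchy–Schwarz and (2), $G_0\le2\kappa(1+\epsilon)/(1-\epsilon)$. All variables below are dominated by powers of $\sup_{t\le H}|W_t|$, which justifies the telescoping.

*First bound.* Let $V=\mathbb E[x_n^2\mid\mathcal G_n]$, $m=\mathbb E[x_n\mid\mathcal G_n]$ and $\bar V=V+T_n$. The next value of $V$ is $\epsilon(V+2m\sqrt{T_n}Z+T_nZ^2)$. Its conditional mean is $\epsilon\bar V$. Since $m^2\le V$, its conditional second moment is
$$\epsilon^2(\bar V^2+4m^2T_n+2T_n^2)\le3\epsilon^2\bar V^2 .$$
Let $h(V)=\beta V-V^2/2$, which is bounded above. Between samples, $h(V+s)$ grows at rate $\beta-(V+s)$, that is, $\beta$ minus the conditional MSE. At a sample, its mean jump is at least
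$$\tfrac12(1-3\epsilon^2)\bar V^2-\beta(1-\epsilon)\bar V\ge-\frac{(1-\epsilon)^2\beta^2}{2(1-3\epsilon^2)} .$$
This gives (16) with $\kappa=(1-\epsilon)^2/(2-6\epsilon^2)$.

*Second bound.* Condition on the side variables and on the path of the process. Let $m_t$ and $\nu_t$ be the conditional mean and variance of $e_t$. Put $y=m^2$ and $z=(1+\epsilon)\nu/(\epsilon(1-\epsilon))$. Between samples, $dm=dW$ and $z$ is constant. At a sample, $(y,z)\mapsto(\epsilon^2y,\ \epsilon z+(1+\epsilon)y)$. Define
$$h=\beta\Big(y+\frac{1-\epsilon^2}2z\Big)-\frac16\Big(y^2+(1-\epsilon^2)yz+\frac{(1-\epsilon)(1-\epsilon^3)}2z^2\Big),$$
which is bounded above for $y,z\ge0$.

By Itô's formula, the drift of $h$ is $\beta-y-(1+\epsilon)^2\nu/6\epsilon$. This is at least $\beta-y-\nu$ when $\epsilon\ge2-\sqrt3$. Direct expansion shows that the jump at a sample is
$$(1-\epsilon)(1-\epsilon^2)\Big[\frac{1-\epsilon^3}{12}(y+z)^2-\frac\beta2(y+z)\Big]\ge-\frac{3(1-\epsilon^2)\beta^2}{4(1+\epsilon+\epsilon^2)} .$$
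This gives (16) with $\kappa=3(1-\epsilon^2)/(4(1+\epsilon+\epsilon^2))$. ∎

### 6.2 Effect of the Service Rate

We return to arbitrary $\theta_k\ge0$ and consider finite $\mu$.

**Theorem 5.** *Let $\epsilon\in(0,1)$.*

**(a)** *With feedback, $\mathsf{mse}_{\rm SD}(\mu)\to\mathsf{mse}_{\rm SD}(\infty)$ as $\mu\to\infty$.*

**(b)** *With or without feedback, $\mathsf{mse}_{\rm SD}(\mu)<\mathsf{mse}_{\rm SI}(\mu)$ for all sufficiently large $\mu$.*

**(c)** *Assume feedback and any $\mu<\infty$. Let $\pi$ serve the processes cyclically, resampling each immediately until it is delivered. Let it wait only between passes, for a bounded function of the service times of the preceding pass. This includes the MAF threshold policy of [1]. Then some SD policy has no larger sampling rate and strictly smaller sum MSE.*

**Proof.** **(a)** By Lemma 1 and Theorem 1, it suffices to emulate each $\pi_c$ at no greater rate and with vanishing loss.

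For each sampled process, keep a virtual error $\tilde x_n$. Reset it to zero when sample $n$ is delivered, and otherwise update it by
$$\tilde x_n=e^{-\theta\tilde T_{n-1}}\tilde x_{n-1}+\sqrt{v(\tilde T_{n-1})}\,Z_n,\qquad\tilde T_n=w(\tilde x_n).$$
Here $Z_n$ is the actual normalized innovation. Use the actual gap $T_n=\max(\tilde T_n,R_n)$, where $R_n=D_n-S_n$.

The virtual sequence has exactly its law under $\pi_c$. Since $T_n\ge\tilde T_n$, the numbers of samples and of cycles by any time are at most their virtual counterparts. Each process has at most one sample in the queue. So, given the past, $R_n$ is dominated by an Erlang$(K,\mu)$ variable.

Within a cycle, with $\Delta_n=T_n-\tilde T_n\le R_n$,
$$|x_{n+1}-\tilde x_{n+1}|\le|x_n-\tilde x_n|+\theta\Delta_n|\tilde x_n|+\sigma\sqrt{\Delta_n}\,|Z_{n+1}| .$$
After $j$ consecutive erasures, the $L^8$ norm of $\tilde x$ is $O(j)$, so the $L^4$ norm of $x-\tilde x$ is $O(j^2\mu^{-1/2})$. These bounds are uniform in the history before the cycle.

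Given $\mathcal G_n$, the actual and virtual integrated squared errors over the next gap differ by at most
$$|x_n^2-\tilde x_n^2|\,\tilde T_n+\Delta_n(x_n^2+\sigma^2T_n).$$
The delay term in (1) adds at most $(x_{n+1}^-)^2R_{n+1}$. The means of both quantities are bounded by $\mu^{-1/2}$ times a polynomial in $j$. Summing with weights $\epsilon^j$, the conditional mean cost of each cycle exceeds the virtual one by $O(\mu^{-1/2})$. Summing over the cycles started by time $H$ proves (a).

**(b)** With feedback, combine (a), Theorem 1(c) and Lemma 1.

Without feedback, run the policy from the proof of Theorem 2 unchanged. The gaps of every process are at least some $t_0>0$, so any $j$ consecutive samples span at least $t_0(j/K-1)_+$ time units. The service times $Y_i$ are independent of the sampling times and the processes. Conditionally on the latter, the mean sojourn time of any sample is thus at most
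$$\mathbb E\max_{j\ge1}\big\{Y_1+\dots+Y_j-t_0(j/K-1)_+\big\}.$$
This is finite for $\mu>K/t_0$ and tends to zero by dominated convergence. Since $\mathbb E(x_n^-)^2$ is bounded, the time average of the delay term in (1) vanishes. Theorem 2 and Lemma 1 complete the proof.

**(c)** Fix $s>0$ and a small $\delta>0$. Call a pass *marked* if its first sample of process 1 is erased, has service time at most $\delta^2$, and reveals an error of magnitude at most $\delta$. At the completion time $t_1$ of that sample, the conditional MSE is at most $(1+\sigma^2)\delta^2$.

In a marked pass, replace the next attempt as follows. Privately draw $Y\sim\exp(\mu)$.

- If $Y\le s$, idle for time $Y$ and continue $\pi$ with a simulated erasure outcome.
- If $Y>s$, take the sample at $t_1+s$.

By memorylessness, the durations and outcomes of all attempts, real or simulated, have the same law as under $\pi$ and are independent of the processes. The sampling rate does not increase, and the other processes are unaffected.

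The MSE of process 1 changes only between a successful replaced attempt and the next success of process 1, real or simulated. The conditional mean length of that interval is at most a constant $C$, and the interval contains a full service time.

If $Y\le s$, the MSE on it rises by at most $(1+\sigma^2)\delta^2$. If $Y>s$, the fresher sample lowers the MSE at time $t$ by at least $v(s)e^{-2\theta(t-t_1)}$. The mean change per marked pass is therefore at most
$$(1-\epsilon)\left[C(1+\sigma^2)\delta^2-\frac{v(s)\,\mathbb E[e^{-2\theta Y};\,Y>s]}{\mu+2\theta}\right],$$
which is negative for small $\delta$.

With probability $1-\epsilon$, the first sample of the preceding pass was delivered. The revealed error is then conditionally centered normal, with a variance whose mean is bounded. So each pass is marked with probability bounded away from zero. Passes have bounded mean length, and hence the long-term average strictly decreases. ∎

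## 7 Conclusion

For a sensor that cannot observe the processes between samples, signal-independent sampling is optimal over a lossless channel. With erasures and sufficiently fast service it is strictly suboptimal, with or without feedback. With feedback and instantaneous service, the optimal policy compares the error revealed by an erased sample with a threshold. For Wiener processes, its gain goes from $1$ at $\epsilon=0$ to the event-triggered value $3$ as $\epsilon\to1$. Without feedback, the corresponding gain is of second order in $\epsilon$ and remains below $2$.

We have not determined the exact optimum without feedback, or the optimum at finite service rates. At slow service, our strict improvement is over the policies in Theorem 5(c), rather than over every signal-independent policy. All lower bounds assume the estimator of [1], so joint design of the sampler and the estimator also remains open.
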